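# A RESOLVENT THRESHOLD FOR UNIFORM DENSITY ESTIMATION IN A CONTINUOUS-TIME MARKOV PROCESS

Claude

*Autonomous unpublished manuscript*

Nguyen (1979) asserted that, under Rosenblatt's condition $G_2$, recursive estimates of a uniformly continuous density converge uniformly, almost surely, for every bounded probability kernel. We show that this is false, and we measure how much must be added in terms of the size $\rho(\xi)$ of the resolvent at frequencies beyond $\xi$. For convex bandwidths of order $t^{-\alpha}$, $0<\alpha<1$, and nonincreasing doubling weights, it is enough that $\int^\infty\rho(\xi)\,d\xi/\xi<\infty$. For one bandwidth of this class, the bound $\rho(\xi)=O(1/(\log\xi\,\log\log\xi))$ is not enough.

*AMS subject classifications.* Primary 62G07, 62M05; secondary 60J25.

*Key words and phrases.* Recursive density estimate, nonreversible Markov process, resolvent, Borel kernel, uniform convergence.

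**1. Introduction.** Theorems on the uniform convergence of kernel estimates usually require some regularity of the kernel. For independent observations, Bertrand-Retali (1978) and Devroye and Wagner (1980) assume Riemann integrability, and Giné and Guillou (2002) obtain the rate under an entropy condition. Wu and Wu (2020, Remark 2.1) describe the obstacle to passing from Riemann to Lebesgue integrability. For continuous-time Markov processes which need not be reversible, Dexheimer, Strauch and Trottner (2020) obtain uniform rates from mixing conditions and bounds on a transition density.

The corollary of Nguyen (1979) stands apart from these results. It asks only for Rosenblatt's (1970) condition $G_2$ and a bounded probability kernel. Its proof, however, treats one $x$ at a time and does not control the supremum over $x$. For a jump process and a piecewise constant bandwidth, the estimate is a finite sum of translates and dilates of the kernel. Baire's theorem then defeats any kernel carried by a nowhere dense compact set; this is an old obstruction (compare Talagrand (1982)). A continuously decreasing bandwidth changes the problem, because it averages the kernel even while the process stands still.

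In this note we ask when that averaging succeeds. We consider convex bandwidths $h(t)$ of order $t^{-\alpha}$, nonincreasing doubling weights, and $G_2$ processes with bounded density. The answer depends on how strongly the process damps rapid oscillations in time, which is what the resolvent bound $\rho$ measures.

If $\int^\infty\rho(\xi)\,d\xi/\xi<\infty$, every bounded Borel probability kernel gives a uniform stochastic error $O((\log t/th(t))^{1/2})$, the classical rate for smooth kernels and independent data (Theorem 1). Neither reversibility nor a transition density is needed. In the other direction, Theorem 2 gives a pure jump process with $\rho(\xi)=O(1/(\log\xi\,\log\log\xi))$ for which uniform convergence fails, with a piecewise exponential bandwidth. Thus, over this class of estimates, the bound $(\log\xi)^{-1}(\log\log\xi)^{-\kappa}$ suffices exactly when $\kappa>1$. Theorem 3 is a second counterexample, of arithmetic origin. Its bandwidth is strictly log-convex and asymptotic to $t^{-\alpha}$, and for $\alpha<1/3$ it meets every hypothesis of Nguyen's corollary. His pointwise theorem is not affected.

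**2. Almost sure uniform convergence.** Let $\{X_t\}$, $t\ge0$, be a real, stationary, measurable Markov process whose marginal law $\mu$ has a bounded density $f$. The estimates are

$$f_t(x)=\frac1{g(t)}\int_0^tH(h(s))K\Big(\frac{X_s-x}{h(s)}\Big)ds,\qquad g(t)=\int_0^th(s)H(h(s))\,ds,$$

where

(a) $h$ is positive, decreasing and convex on $(0,\infty)$, and $h(t)\asymp t^{-\alpha}$ for $t\ge1$, with $0<\alpha<1$;

(b) $H$ is positive and nonincreasing, $H(u)\le CH(2u)$, and $g$ is finite;

(c) $K$ is a bounded Borel probability density.

The usual weights $H(u)=1$, $u^{-1/2}$ and $u^{-1}$ satisfy (b). Conditions (a) and (b) give

$$M=M(t):=g(t)/H(h(t))\asymp th(t),\qquad t\ge1.$$

*Hypotheses on the process.* The transition operators $P_s$ form a contraction semigroup on $L^2(\mu)$. It is strongly continuous, since for bounded $\phi$ and $s\to0$,

$$E|\phi(X_s)-\phi(X_0)|^2=E\int_0^1|\phi(X_{u+s})-\phi(X_u)|^2du\to0 .$$

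Let $|P_s|_2$ be the norm of $P_s$ on the functions of mean zero. Condition $G_2$, assumed throughout, says that $|P_s|_2<1$ for some $s$. It implies $\rho_0:=\int_0^\infty|P_s|_2\,ds<\infty$. Put

$$R(\zeta)=\int_0^\infty e^{-\zeta s}P_s\,ds,\qquad \rho(\xi)=\sup\{\|R(\zeta)\|:\operatorname{Re}\zeta>0,\ |\operatorname{Im}\zeta|\ge\xi\}.$$

The function $\rho$ is nonincreasing, and $1/\xi\le\rho(\xi)\le\max(1/\xi,\rho_0)$. Our additional hypothesis is

$$\int_1^\infty\rho(\xi)\,\frac{d\xi}{\xi}<\infty.\tag{1}$$

EXAMPLES. If the generator is bounded or self-adjoint, or more generally if the semigroup is analytic, then $\rho(\xi)=O(1/\xi)$. Condition (1) allows far slower decay, such as $(\log\xi)^{-1-\varepsilon}$.

*Notation for Propositions 1 and 2.* Let $t$ be a large integer and $0<\gamma\le\frac12$. For the moment let $K$ be any Borel function with $0\le K\le1$ and $\int K\le1$. The constants $C$, and the meaning of "large", depend only on $h$, $H$ and the process. Set $w(s)=H(h(s))/H(h(t))\le1$ on $[1,t]$, $w(s)=0$ for $s<1$, and

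$$\nu_x(F)=\int_0^tw(s)F\Big(\frac{X_s-x}{h(s)}\Big)ds .$$

For $F\ge0$ we have $E\nu_x(F)\le\|f\|_\infty M\int F$. For $j\ge0$ let

$$\delta_j=t^{-8\cdot2^j},\qquad N_j=\delta_j^{-1/4},\qquad \eta=e^{-\lceil\log t\rceil},\qquad z_j=e^{\lceil\log(1/\delta_j)\rceil}.$$

The *cells of order $j$* are the intervals $\pm[e^{i\delta_j},e^{(i+1)\delta_j})$, $i\in\mathbb Z$, contained in $\{\eta\le|z|<z_j\}$. Each is a union of cells of order $j+1$. On each cell of order $j$ let $K_j$ be the mean of $K$ for the measure $dz/|z|$, and let $K_j=0$ elsewhere.

The cells of order $j+1$ have at most $\delta_j^{-3}$ endpoints. Let $B_j$ be the closed $\delta_j^5$-neighbourhood of these endpoints. Its Lebesgue measure is at most $2\delta_j^2$, and its $dz/|z|$-measure is at most $\delta_j$.

Suppose that $|F|\le1$, that $F$ is constant between consecutive endpoints, and that $F$ vanishes for $|z|\ge z_{j+1}$. Let $F^+$ equal $1$ on $B_j$ and $F$ elsewhere. If $x'$ is a point of the grid $\delta_j^6\mathbb Z$ nearest to $x$, then

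$$F\Big(\frac{y-x}{h(s)}\Big)\le F^+\Big(\frac{y-x'}{h(s)}\Big),\qquad y\in\mathbb R,\ 1\le s\le t.\tag{2}$$

For fixed $(s,y)$, the right side is nonzero at no more than $\delta_j^{-9}$ grid points. We shall apply Lemma 1 of the appendix at every grid point, with $\ell=12\log(1/\delta_j)$ and $N\le N_j$. The exceptional probabilities then add up to at most

$$2t^2N_j^3e^{-\ell}\cdot t\,\delta_j^{-9}\le\delta_j.\tag{3}$$

PROPOSITION 1. *Let $F$ be $K_0$ or the indicator of $(-\eta,\eta)$. With probability at least $1-2\delta_0$,*

$$\sup_x|\nu_x(F)-E\nu_x(F)|\le C(\gamma M+\gamma^{-1}\log t).$$

PROOF. Take $j=0$, and let $F^-$ equal $0$ on $B_0$ and $F$ elsewhere. As in (2),

$$\nu_{x'}(F^-)\le\nu_x(F)\le\nu_{x'}(F^+).$$

The expectations of the outer terms are at most $CM$, and they differ by at most $CM\delta_0^2\le1$.

Put $v(s,y)=w(s)F^\pm((y-x')/h(s))$ and $\bar v(s)=Ev(s,X_s)$. The function $V=\pm(v-\bar v)$ satisfies $V^2\le v+\bar v$ and $EV^2\le Ev^2$. By Lemma 1(i) and (3), outside an event of probability $2\delta_0$,

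$$\pm[\nu_{x'}(F^\pm)-E\nu_{x'}(F^\pm)]\le\gamma[\nu_{x'}(F^\pm)+E\nu_{x'}(F^\pm)]+C\gamma^{-1}\log t$$

for both signs and all grid points. Since $\gamma\le\frac12$, the assertion follows by rearranging. ∎

PROPOSITION 2. *Let $\Phi(a)=\pm a-\gamma a^2$, with either sign, and let $j\ge0$. With probability at least $1-\delta_j$,*

$$\sup_x\nu_x\big(\Phi(K_{j+1})-\Phi(K_j)\big)\le C\gamma^{-1}\rho(N_j)\log N_j .$$

PROOF. Let $d=K_{j+1}-K_j$ and $D=(\pm\frac12-\gamma K_j)d$. Then $|D|\le|d|\le1$ and

$$\Phi(K_{j+1})-\Phi(K_j)=2D-\gamma d^2\le2\big(D-\tfrac\gamma2D^2\big).$$

For the measure $dz/|z|$, the function $D$ has mean zero on each cell of order $j$. Outside these cells its absolute integral is at most $1/z_j\le\delta_j$. In the notation of Lemma 2, therefore, $[D]\le3\delta_j$ and $[D^+]\le5\delta_j$.

Put $V(s,y)=w(s)D^+((y-x')/h(s))$. By Lemma 2,

$$\Big|\int_a^bV(s,y)\,ds\Big|\le Ct^2\delta_j\le\frac1{tN_j^2}.$$

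The function $a-\gamma a^2/2$ increases on $[-1,1]$, and $w\ge w^2$. Hence (2) gives

$$\nu_x\big(D-\tfrac\gamma2D^2\big)\le\int_0^t\big(V-\tfrac\gamma2V^2\big)(s,X_s)\,ds.$$

Now use Lemma 1(ii), with $N=N_j$ and $\gamma/2$ in place of $\gamma$, together with (3). ∎

THEOREM 1. *Assume (a), (b) and (c). If $f$ is bounded and the process satisfies $G_2$ and (1), then almost surely*

$$\sup_{x\in\mathbb R}|f_t(x)-Ef_t(x)|=O\bigg(\Big(\frac{\log t}{th(t)}\Big)^{1/2}\bigg),\qquad t\to\infty .$$

*If $f$ is also uniformly continuous, then $\sup_x|f_t(x)-f(x)|\to0$ almost surely.*

PROOF. Dividing $K$ by a constant, we may use the notation above. Let $t$ be a large integer. Since $N_{j+1}=N_j^2$ and $\rho$ is nonincreasing,

$$\sum_{j\ge J}\rho(N_j)\log N_j\le2\int_{\sqrt{N_J}}^\infty\rho(\xi)\frac{d\xi}\xi=:\varepsilon_J.$$

By (1), $\varepsilon_0\le C$ and $\varepsilon_J\to0$.

We first show that, for any Borel null set $Z\subset\{|z|\ge\eta\}$, almost surely $\nu_x(1_Z)=0$ for all $x$. The use of open sets for this purpose follows Davie (2007). Given $J$, take an open set $O\supset Z$ of measure so small that $K'=1_O$ satisfies $\int K'\le1$ and $K'_J\le1/J$. Apply Proposition 2 to $K'$, with $\Phi(a)=a-a^2/2$, and sum over $j\ge J$. We have $\Phi(K_j')\ge0$ everywhere and $\Phi(K'_j)\to\frac12$ on $Z$. By Fatou's lemma,

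$$\tfrac12\sup_x\nu_x(1_Z)\le t/J+C\varepsilon_J$$

outside an event of probability $\sum_{j\ge J}\delta_j$. Letting $J\to\infty$ proves the claim.

Now $K_j$ converges almost everywhere to $\tilde K=K1_{\{|z|\ge\eta\}}$. By the claim, almost surely $\nu_x(\Phi(K_j))\to\nu_x(\Phi(\tilde K))$ for all $x$. Sum Proposition 2 over $j\ge0$, for both signs. Outside an event of probability $4\delta_0$ we obtain, for all $x$,

$$|\nu_x(\tilde K-K_0)|\le\gamma\nu_x(\tilde K)+C/\gamma,$$

and hence $|\nu_x(\tilde K-K_0)|\le2\gamma\nu_x(K_0)+2C/\gamma$.

Since $[\tilde K-K_0]\le3\delta_0$, Lemma 2 and stationarity give $|E\nu_x(\tilde K-K_0)|\le1$. Also $0\le K-\tilde K\le1_{(-\eta,\eta)}$ and $E\nu_x(1_{(-\eta,\eta)})\le C$. Take $\gamma=(\log t/M)^{1/2}$ and use Proposition 1 for both choices of $F$. It follows that

$$\sup_x|\nu_x(K)-E\nu_x(K)|\le C(M\log t)^{1/2}$$

outside an event of probability $8t^{-8}$.

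As $|f_t(x)-\nu_x(K)/M|\le1/M$, the Borel–Cantelli lemma gives the first assertion along the integers. For other $t$, the interval $[\lfloor t\rfloor,t]$ contributes $O(1/M)$ to $f_t$.

For the second assertion, Proposition 2 of Nguyen (1979) states that $Ef_t\to f$ uniformly when $f$ is uniformly continuous, $K$ is a bounded density, $h\downarrow0$ and $g\to\infty$. ∎

**3. Failure at the threshold.** We construct a process which drifts towards the origin at the relative speed at which the bandwidth shrinks, and repeatedly jumps back by a small amount. In this way it cancels the averaging.

Fix $0<\alpha<1$, and let $f$ be a bounded density equal to a constant $f_0>0$ on $[0,1]$. It may be infinitely differentiable with compact support. Put $h_m=3^{-m}$ and $T_m=3^{m/\alpha}$. Let $h(T_m)=h_m$ for $m\ge0$, and let $\log h$ be affine on $[0,T_1]$ and on each $[T_m,T_{m+1}]$. Denote its slope on the latter interval by $-c_m$, so that $0<c_m<1$. This bandwidth satisfies (a).

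For integers $k$, called *levels*, put

$$p_k=e^{-4^k},\qquad r_k=k4^k,\qquad\Lambda_k=p_k^{-4},\qquad n_k=\Big\lfloor\frac{4^k}{40\log k}\Big\rfloor .$$

Choose a large integer $k_1$ and integers $k_{m+1}>2^{k_m}$ such that, for $m\ge1$,

$$S_m:=\sum_{k\in\Gamma_m}\frac1{k\log k}\ge400\cdot2^mT_m,\qquad\Gamma_m=\{k:k_m\le k\le2^{k_m}\}.$$

This is possible because the sum tends to infinity with $k_m$. Note also that $S_m\le k_m$.

Starting from $h_m$, lay down consecutive intervals $J_k$, $k\in\Gamma_m$. Each $J_k$ is to be a finite union of *arcs* $[y,ye^{p_k})$, with

$$\frac{h_m}{2S_mk\log k}\le|J_k|\le\frac{h_m}{S_mk\log k}.$$

The arcs are short enough to allow this. The union $I_m$ of these intervals lies in $[h_m,2h_m]$ and has length at least $h_m/2$.

The process starts with law $\mu$ and makes three kinds of jumps.

(J1) At rate $1$, it jumps to an independent point with law $\mu$.

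(J2) From $J_k\subset I_m$, at rate $r_k$, it jumps to a uniform point of $J_l$. The level $l\in\Gamma_m$ is drawn with probability proportional to $r_l|J_l|$.

(J3) In an arc of $J_k\subset I_m$, at rate $\Lambda_k$, its relative position $u\in[0,1)$ in the arc becomes $u-c_m/(p_k\Lambda_k)$ modulo $1$.

The rates are bounded on each $I_m$, which can be entered or left only by (J1). So there are finitely many jumps in finite time. Each mechanism preserves $\mu$, and the first two are reversible.

PROPOSITION 3. *This process satisfies $|P_s|_2\le e^{-s}$ and $\rho(\xi)=O(1/(\log\xi\,\log\log\xi))$ as $\xi\to\infty$.*

PROOF. On functions of mean zero, $P_s$ is $e^{-s}$ times the semigroup of (J2) and (J3). This gives the first bound.

Let $\mathcal H_k$ consist of the functions of mean zero supported in $J_k$, and $\mathcal H_0$ of the functions constant on each $J_k$. These subspaces are invariant, and $L^2(\mu)$ is their orthogonal sum.

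On $\mathcal H_0$ the generator is self-adjoint, so $\|R(\zeta)\|\le1/|\operatorname{Im}\zeta|$ there. On $\mathcal H_k$ the generator is $-(1+r_k)+\Lambda_k(U_k-1)$, with $U_k$ unitary. Hence $\|R(\zeta)\|\le1/r_k$ on $\mathcal H_k$, and also $\|R(\zeta)\|\le2/|\operatorname{Im}\zeta|$ when $|\operatorname{Im}\zeta|\ge2\Lambda_k$. Finally, $3\le\xi\le2\Lambda_k$ implies $\log\xi\,\log\log\xi\le10r_k$. ∎

Define the open set

$$G=\bigcup_{k\ge k_1}\{z\in(\tfrac12,10):\operatorname{dist}(p_k^{-1}\log z,\mathbb Z)<k^{-2}\}.$$

Its measure is at most $C\sum_{k\ge k_1}k^{-2}\le C'/k_1$.

PROPOSITION 4. *If $k_1$ is large enough, then almost surely, for every large $m$, there is an $x$ such that $(X_s-x)/h(s)\in G$ whenever $s\in[T_m,2T_m]$ and $X_s\in I_m$.*

PROOF. Write $T=T_m$. Constants implied by $O(\cdot)$ are absolute. The jumps (J1) and (J2) divide $[T,2T]$ into *sojourns*. A sojourn spent in $J_k$ has level $k$.

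*The number of sojourns.* Let $b=\sum_{l\in\Gamma_m}r_l\mu(J_l)$. By Markov's inequality, outside an event of probability $2^{1-m}$, the interval $[T,2T]$ contains at most $2^mT$ jumps (J1) and at most $2^mTb$ jumps (J2) within $I_m$.

The levels chosen by the latter jumps can be read from an i.i.d. sequence. Among its first $\lfloor2^mTb\rfloor$ terms, the number equal to $k$ is binomial with mean at most

$$2^mTr_k\mu(J_k)\le\frac{4^k}{400\log k}\le\frac{n_k}4 .$$

It exceeds $n_k/2$ with probability at most $4/n_k$. Also $2^mT+1\le k\le n_k/2$. So, outside an event of probability $2^{1-m}+\sum_{k\in\Gamma_m}4/n_k$, each level $k\in\Gamma_m$ has at most $n_k$ sojourns.

*The phase during a sojourn.* Generate (J3) by independent Poisson processes of rates $\Lambda_k$, the $k$th acting only while $X_s\in J_k$. By Kolmogorov's inequality, the centred count of the $k$th process, started at $T$, stays within $p_k^{-5/2}$ of zero on $[T,2T]$, except with probability at most $Tp_k\le kp_k$.

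Consider a sojourn $i$ of level $k$. Suppose it starts at time $s_i$, at relative position $u_i$ in the arc with left endpoint $y_i$. Each step (J3) has size $c_mp_k^3$. Off the exceptional event, the relative position during the sojourn therefore satisfies

$$u(s)\equiv u_i-c_m(s-s_i)/p_k+O(p_k^{1/2})\pmod1 .$$

For $-h_m\le x\le0$ we have

$$p_k^{-1}\log(X_s-x)=p_k^{-1}\log(y_i-x)+u(s)+O(p_k+|x|/h_m).$$

Since $\log h(s)=\log h(s_i)-c_m(s-s_i)$, the terms in $s-s_i$ cancel. Throughout the sojourn,

$$p_k^{-1}\log\frac{X_s-x}{h(s)}\equiv\Theta_i(x)+O(p_k^{1/2}+|x|/h_m)\pmod 1,\tag{4}$$

where $\Theta_i(x)=u_i+p_k^{-1}\log((y_i-x)/h(s_i))$.

*The choice of $x$.* Condition on the times and levels of the sojourns, and assume that each level $k\in\Gamma_m$ has at most $n_k$ of them. The starting points of the sojourns in $I_m$ are then independent and uniform on their intervals $J_k$. Let $y_i'$ be an auxiliary point drawn uniformly from the arc of sojourn $i$. Then $u_i$ and $y_i'$ are independent, and uniform on $[0,1)$ and $J_k$ respectively.

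Start with $x_{k_m-1}=0$. For $k\in\Gamma_m$ in increasing order, we shall put

$$x_k=x_{k-1}-jh_mp_k^{3/4},\qquad1\le j\le\lceil p_k^{-1/8}\rceil,$$

where the integer $j$ depends only on the sojourns of level at most $k$. Thus $|x_k-x_{k-1}|\le2h_mp_k^{5/8}$. For a sojourn $i$ of level $k$, Taylor's formula gives

$$\Theta_i(x_k)=\theta_i+j\omega_i+O(p_k^{1/4}),\qquad\theta_i=\Theta_i(x_{k-1}),\quad\omega_i=\frac{h_mp_k^{-1/4}}{y_i'-x_{k-1}}.$$

Given the lower levels, the variables $\theta_i$ and $\omega_i$, taken modulo $1$, are all independent, and the $\theta_i$ are uniform. Since $h_m\le y_i'-x_{k-1}\le3h_m$, the density of $\omega_i$ varies by a factor of at most $9$. Its support is an interval of length at least $p_k^{-1/4}/(18S_mk\log k)\ge1$. Its density modulo $1$ is therefore at most $18$.

By Lemma 3, some $j$ makes $\operatorname{dist}(\theta_i+j\omega_i,\mathbb Z)<k^{-2}/2$ for all sojourns of level $k$, except with probability at most

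$$(18k^2)^{n_k}p_k^{1/8}\le k^{3n_k}p_k^{1/8}\le p_k^{1/20}.$$

Take the least such $j$, or $j=1$ if there is none.

Let $x$ be the last of the $x_k$. Then $|x|\le3h_mp_{k_m}^{5/8}$ and $|x-x_k|\le3h_mp_k^{5/2}$, so that $\Theta_i(x)-\Theta_i(x_k)=O(p_k^{3/2})$. Off the exceptional events, the left side of (4) is within $k^{-2}/2+O(p_{k_m}^{1/4})$ of an integer. This is less than $k^{-2}$, because $k^{-2}\ge4^{-k_m}$ and $k_1$ is large. Moreover $1\le(X_s-x)/h(s)\le9$. Hence this ratio belongs to $G$.

The total exceptional probability is at most

$$2^{1-m}+\sum_{k\in\Gamma_m}\big(4/n_k+kp_k+p_k^{1/20}\big),$$

which is summable in $m$. The Borel–Cantelli lemma completes the proof. ∎

THEOREM 2. *Let $\alpha$, $f$ and $h$ be as in this section, let $H$ satisfy (b), and let $C_0>0$. There exist a stationary pure jump Markov process with marginal density $f$ and a bounded open set $G$ such that:*

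(i) *$|P_s|_2\le e^{-s}$ and $\rho(\xi)=O(1/(\log\xi\,\log\log\xi))$;*

(ii) *for the kernel $K=1_G/|G|$, almost surely $\sup_xf_{2T_m}(x)\ge C_0$ for all large $m$.*

PROOF. Part (i) is Proposition 3. The time spent in $I_m$ during $[T_m,2T_m]$ has mean $T_m\mu(I_m)\ge f_0T_mh_m/2$. By (i), its variance is at most twice its mean. Since $T_mh_m$ grows geometrically, this time is almost surely at least $f_0T_mh_m/4$ for all large $m$.

Also $g(2T_m)\le CT_mh_mH(h_m)$. At the point $x$ of Proposition 4, therefore,

$$f_{2T_m}(x)\ge\frac{H(h_m)f_0T_mh_m}{4|G|\,g(2T_m)}\ge ck_1,$$

where $c>0$ depends only on $\alpha$, $f$ and $H$. Take $k_1$ large. ∎

Since $G$ is open, $f_t$ is lower semicontinuous. So (ii) holds for the essential supremum as well.

COROLLARY. *Fix $\kappa\in\mathbb R$, and consider the $G_2$ processes with uniformly continuous density and*

$$\rho(\xi)=O\big((\log\xi)^{-1}(\log\log\xi)^{-\kappa}\big).$$

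*Almost sure uniform convergence of $f_t$ to $f$ holds for all these processes, and all $h,H,K$ satisfying (a)–(c), if and only if $\kappa>1$.*

PROOF. For $\kappa>1$ use Theorem 1. For $\kappa\le1$ use Theorem 2, with $f$ uniformly continuous and $C_0>\|f\|_\infty$. ∎

**4. A strictly log-convex bandwidth.** The cancellation in (4) uses long intervals on which $\log h$ is affine. One might hope that $G_2$ alone suffices when $\log h$ is curved, as it is for a power of $t$. It does not.

Let $h(n)=(1+n)^{-\alpha}$ for integers $n\ge0$, and let $1/h$ be affine on each $[n,n+1]$. Then (a) holds and $h(t)\sim t^{-\alpha}$. Moreover $\log h$ is strictly convex, with second derivative of order $t^{-2}$ between the integers.

THEOREM 3. *Let $0<\alpha<1$, let $h$ be this bandwidth, and let $f$ be a bounded density equal to a positive constant on $[0,1]$. There exist a stationary measurable Markov process with marginal density $f$ and $|P_s|_2=e^{-s}$, and a kernel $K$ which is the uniform density on a compact set, with the following property. For every $H$ satisfying (b), almost surely $f_t(x)\to0$ for all $x$ in a (random) dense subset of $(0,1)$.*

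PROOF. Let $U_s$ start with law $\mu$ and be redrawn from $\mu$ at rate $1$. Between these jumps, it moves at unit speed modulo $1$ if it lies in $[0,1)$, and rests otherwise. It is stationary, and its transition operators satisfy $|P_s|_2=e^{-s}$.

Take $\pi$ and $Z$ from Lemma 4. Extend $\pi$ by the identity outside $[0,1)$, and put $X_s=\pi(U_s)$. The map $\pi$ preserves $\mu$ and is invertible outside a countable set. So $X$ is a stationary Markov process with the same marginal law and the same $|P_s|_2$.

Write $1/h(s)=b_n(s+s_n)$ on $[n,n+1]$. Let $K$ be the uniform density on a compact set of positive measure contained in $[-1,1]\setminus\bigcup_nb_nZ$.

Fix a path. The times at which $U_s\in[0,1)$ split into countably many intervals, on each of which $n$ and $\theta=s+s_n-U_s$ are constant. On such an interval,

$$(X_s-x)/h(s)=b_n(\pi(U_s)-x)(U_s+\theta).$$

By Lemma 4 and Baire's theorem, there is a dense set of $x\in(0,1)$ for which $K((X_s-x)/h(s))=0$ on all these intervals. At the remaining times $|X_s-x|\ge\min(x,1-x)$, so the kernel vanishes once $s$ is large. For these $x$ the numerator of $f_t(x)$ is eventually constant, while $g(t)\to\infty$. ∎

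REMARK. Take $f$ smooth with compact support, $\alpha<1/3$ and $H\equiv1-\alpha$. Then $g(t)\sim t^\beta$ with $2/3<\beta<1$, so Theorem 3 contradicts Nguyen's corollary under its exact hypotheses.

Both counterexamples use particular bandwidths. We have not decided whether $G_2$ alone suffices when $h(t)$ is exactly $t^{-\alpha}$. Nor do we claim that (1) is necessary for each individual process; it is sharp in the sense of the corollary above.

## APPENDIX

Lemma 1 combines the energy method for Feynman–Kac operators (Wu (2000)) with the use of Plancherel's theorem familiar from the Gearhart–Prüss theorem (Prüss (1984)). Case (i) is a variant of known Bernstein inequalities; see Lezaud (2001), Huang and Li (2024) and, for resolvent methods, Zhu (2026). In case (ii) the gain comes from oscillation of the integrand in time.

LEMMA 1. *Let $t\ge1$ and $0<\gamma\le1$, and let $V$ be a real Borel function on $[0,t]\times\mathbb R$ with $|V|\le1$. Assume one of the following:*

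(i) *$\int V(s,y)\mu(dy)=0$ for all $s$. In this case put $N=1$ and $r=\max(1,\rho_0)$.*

(ii) *$N\ge1$, and $|\int_a^bV(s,y)ds|\le1/(tN^2)$ for all $y$ and all $0\le a\le b\le t$. In this case put $r=\rho(N)$.*

*Then, for $\ell\ge2$,*

$$P\Big\{\int_0^t(V-\gamma V^2)(s,X_s)\,ds>\frac{7r\ell}\gamma\Big\}\le2t^2N^3e^{-\ell}\int_0^tEV(s,X_s)^2ds .$$

PROOF. Put $\lambda=\gamma/(7r)$ and $W=\lambda(V-\gamma V^2)$. Then $\lambda/\gamma\le N/7$ and $|W|\le2\lambda|V|$. Define

$$U_{a,b}\phi(y)=E\Big[\exp\Big(\int_a^bW(s,X_s)ds\Big)\phi(X_b)\,\Big|\,X_a=y\Big].$$

We first prove that, on $L^2(\mu)$,

$$\|U_{a,b}\|\le6(tN)^{1/2},\qquad0\le a\le b\le t.\tag{5}$$

Fix $a$, $b$ and a real $\phi$ of norm $1$. Reverse time by putting $V_s=V(b-s,\cdot)$ for $0\le s\le b-a$, and $V_s=0$ for other real $s$. Define $W_s$ in the same way, and let $\tilde P_s=e^{-s/t}P_s$. Let $u(s)=0$ for $s<0$, and for $s\ge0$ let $u$ solve

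$$u(s)=\tilde P_s\phi+\int_0^s\tilde P_{s-q}W_qu(q)\,dq.\tag{6}$$

The Markov property gives $u(b-a)=e^{-(b-a)/t}U_{a,b}\phi$. After time $b-a$ the solution decays exponentially.

Write $\|\cdot\|_*$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(ds\otimes\mu)$. Because $P_s$ is a contraction semigroup,

$$\|u(s)\|^2+\frac2t\int_0^s\|u(q)\|^2dq\le1+2\int_0^s\!\!\int W_qu(q)^2\,d\mu\,dq.$$

Indeed, the corresponding inequality follows by differentiation when $\phi$ is in the domain of the generator and the forcing term in (6) is smooth, and it extends by density. Consequently $\|u(b-a)\|^2$ and $2\|u\|_*^2/t$ are both at most

$$\Delta:=1+2\langle Wu,u\rangle .$$

Split $u=u_0+u_1$. In case (i), let $u_0(s)$ be the $\mu$-mean of $u(s)$. In case (ii), let $u_0$ be the part of $u$ with time frequencies in $[-N,N]$. In both cases

$$\|u_1\|_*\le(t/2)^{1/2}+r\|Wu\|_* .$$

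In case (i) this is Young's inequality applied to (6). In case (ii) it follows from Plancherel's theorem, since convolution with $\tilde P$ has Fourier multiplier $R(1/t+i\xi)$. Squaring gives

$$\|u_1\|_*^2\le t+\tfrac8{49}\gamma^2\|Vu\|_*^2 .$$

In case (i), $\langle Vu_0,u_0\rangle=0$. In case (ii), integration by parts in $s$ gives

$$|\langle Vu_0,u_0\rangle|\le\frac{2}{tN^2}\|u_0\|_*\|\partial_su_0\|_*\le\frac{2}{tN}\|u\|_*^2 .$$

In either case,

$$\begin{aligned}\langle Vu,u\rangle&=\langle Vu_0,u_0\rangle+2\langle Vu,u_1\rangle-\langle Vu_1,u_1\rangle\\&\le\frac2{tN}\|u\|_*^2+\frac\gamma2\|Vu\|_*^2+\frac3\gamma\|u_1\|_*^2\\&\le\frac2{tN}\|u\|_*^2+\frac{3t}\gamma+\gamma\|Vu\|_*^2 .\end{aligned}$$

The last term is cancelled by the term $-\gamma V^2$ in $W$. Therefore

$$\Delta\le1+\frac{6t\lambda}\gamma+\frac{4\lambda}{tN}\|u\|_*^2\le2tN+\frac\Delta2 .$$

So $\Delta\le4tN$, and (5) follows.

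Now let $I=\int_0^tW(s,X_s)ds$. Along each path,

$$e^I-1-I=\iint_{0<a<b<t}W(a,X_a)\exp\Big(\int_a^bW(s,X_s)ds\Big)W(b,X_b)\,da\,db.$$

By (5) and the Cauchy–Schwarz inequality,

$$E(e^I-1-I)\le3(tN)^{1/2}\Big(\int_0^t\|W(s,\cdot)\|ds\Big)^2\le t^2N^3\int_0^tEV(s,X_s)^2ds.$$

The variable $e^I-1-I$ is nonnegative, and it exceeds $e^\ell/2$ when $I>\ell\ge2$. Markov's inequality finishes the proof. ∎

LEMMA 2. *Assume (a) and (b). For a bounded Borel function $D$ vanishing near $0$, let $[D]$ be the supremum of $|\int_JD(z)\,dz/|z||$ over bounded intervals $J$ not containing $0$. Then, for all $x,y$ and $0\le a\le b\le t$,*

$$\Big|\int_a^bw(s)D\Big(\frac{y-x}{h(s)}\Big)ds\Big|\le Ct^2[D].$$

PROOF. We may take $a\ge1$ and $y\ne x$. Let $h'$ be the right derivative. For a sufficiently large constant $L$, convexity and (a) give

$$|h'(s)|\ge\frac{h(s)-h(Ls)}{(L-1)s}\ge cs^{-1-\alpha}.$$

The function $\psi=wh/|h'|$ is a product of three monotone functions. Its supremum and its variation on $[1,t]$ are therefore at most $Ct^2$. By a change of variables,

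$$F(s)=\int_a^sD\Big(\frac{y-x}{h(q)}\Big)\frac{|h'(q)|}{h(q)}\,dq$$

satisfies $|F|\le[D]$. The integral to be bounded is $\int_a^b\psi\,dF$, and integration by parts gives the assertion. ∎

LEMMA 3. *Let $\theta_1,\dots,\theta_n,\omega_1,\dots,\omega_n$ be independent variables in $\mathbb R/\mathbb Z$. Suppose that the $\theta_i$ are uniform and the $\omega_i$ have densities at most $b$. Let $0<\varepsilon<1$, and let $B$ be a positive integer. Except with probability at most $(b/\varepsilon)^n/B$, some $j\in\{1,\dots,B\}$ satisfies $\operatorname{dist}(\theta_i+j\omega_i,\mathbb Z)<\varepsilon/2$ for all $i$.*

PROOF. If the $\omega_i$ are uniform, the vectors $\theta+j\omega$ are uniform and pairwise independent. The number of suitable $j$ then has mean $B\varepsilon^n$ and variance at most $B\varepsilon^n$, and Chebyshev's inequality applies. Passing to the general case multiplies probabilities by at most $b^n$. ∎

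The last lemma adapts the lattice example of Erdős (1946) for distinct distances, which rests on the scarcity of the values of a quadratic form. Thickened lattices were used in the same spirit by Falconer (1985).

LEMMA 4. *There are a Borel map $\pi:[0,1)\to[0,1]$, preserving Lebesgue measure and invertible outside a countable set, and a null set $Z$, with the following property. For each $\theta\in\mathbb R$ there is a dense $G_\delta$ set of $x\in\mathbb R$ such that*

$$(\pi(u)-x)(u+\theta)\in Z\qquad\text{for all }u\in[0,1).$$

PROOF. The set $\mathcal Q=\{2A^2-c^2:A,c\in\mathbb Z\}$ has density zero. Indeed, $2$ is not a square modulo a prime $l\equiv\pm3\pmod8$, so an element of $\mathcal Q$ divisible by $l$ is divisible by $l^2$. The product of $1-(l-1)/l^2$ over these primes is zero by Dirichlet's theorem.

We choose positive integer solutions of Pell's equation $a_k^2-2q_k^2=1$ inductively, and put $Q_k=q_1\cdots q_k$, $Q_0=1$. Let $Z_k$ be the closed $5k^2/q_k$-neighbourhood of

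$$\Big\{\frac n{2a_kQ_{k-1}^2}:n\in\mathcal Q,\ |n|\le8k^2Q_{k-1}^2q_k\Big\}.$$

With $k$ and $Q_{k-1}$ fixed, this finite set has $o(q_k)$ elements as $q_k\to\infty$. Pell's equation has infinitely many solutions, so we can arrange that $|Z_k|\le2^{-k}$. Then $Z=\limsup Z_k$ is null.

Expand $u=\sum u_k/Q_k$, where $u_k=\lfloor Q_ku\rfloor\bmod q_k$, and set

$$\pi(u)=\sum_k(a_ku_k\bmod q_k)/Q_k .$$

Since $a_k^2\equiv1\pmod{q_k}$, this permutes the values of each digit. So $\pi$ preserves Lebesgue measure and is invertible outside a countable set.

Fix $\theta$. Let $O_k$ be the set of $x$ such that $|Q_kx+B'|<1$ for some integer $B'\equiv a_k\lfloor Q_k\theta\rfloor\pmod{q_k}$. It is open and nonempty, and it has period $1/Q_{k-1}$. Hence $\limsup O_k$ is a dense $G_\delta$ set.

Let $x\in O_k$ with $k\ge|x|+|\theta|+2$, and let $u\in[0,1)$. Define the integers

$$A=\lfloor Q_k\theta\rfloor+\lfloor Q_ku\rfloor,\qquad B=B'+Q_k\sum_{j\le k}(a_ju_j\bmod q_j)/Q_j .$$

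Then $A/Q_k$ and $B/Q_k$ are within $2/Q_k$ of $u+\theta$ and $\pi(u)-x$ respectively, and $|A|,|B|\le kQ_k$. Moreover $c=(B-a_kA)/q_k$ is an integer. With $n=2A^2-c^2\in\mathcal Q$, Pell's equation gives $q_k^2n=2a_kAB-A^2-B^2$, that is,

$$\frac{AB}{Q_k^2}=\frac n{2a_kQ_{k-1}^2}+\frac{A^2+B^2}{2a_kQ_k^2}.$$

Since $q_k\le a_k\le2q_k$, the last term is at most $k^2/q_k$, and $|n|\le8k^2Q_{k-1}^2q_k$. The left side is within $4k/Q_k$ of $(\pi(u)-x)(u+\theta)$. This product therefore lies in $Z_k$. For $x\in\limsup O_k$ this happens for infinitely many $k$, so the product lies in $Z$. ∎
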